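\documentclass[final,1p,times]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OPTNI}{\mathrm{OPT}_{\mathrm{NI}}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\Grp}{\mathcal{G}}
\newcommand{\Sel}{\mathcal{S}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{Time minimization transportation problem with arbitrarily many phases: a square-root approximation algorithm}
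\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the multi-phase time minimization transportation problem, every link belongs to one of $p$ consecutive phases, a phase lasts as long as its slowest used link, and the total duration is minimized. Exact algorithms are polynomial only for fixed $p$, and the known approximation ratios are linear in $p$ or in the number of nodes. We give a randomized polynomial-time algorithm with expected ratio at most $6\sqrt{Q\ln(m+n)}$ for $m$ origins, $n$ terminals, total requirement $Q$ and any number of phases. For assignment problems the ratio is $O(\sqrt{n\log n})$. To our knowledge this is the first sublinear ratio for perfect matching under categorization, and even for bipartite perfect matching with fewest colors. The proof rests on a sampling theorem for flows. If whole groups of links are selected at $\rho$ times their fractional weights, then some integer plan meets every availability and requirement exactly and, in expectation, ships at most $2Q\ln(m+n)/\rho$ units outside the selected groups. In particular, whatever the size of $Q$, all but a fraction $\varepsilon$ of the requirement can be shipped within $O(\varepsilon^{-1}\log(m+n))$ times the optimal duration. The sampling theorem and the integrality gap are tight up to logarithmic factors, and the algorithm extends to link capacities and a cost budget.
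\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

The time minimization transportation problem of Hammer~\cite{Hammer} and of Garfinkel and Rao~\cite{GarfinkelRao} asks for a shipping plan whose slowest used link is as fast as possible. In its multi-phase version the links are divided into classes that operate one after another, so the duration of a plan is a sum of bottleneck times. Sonia and Puri~\cite{SoniaPuri} treated two phases, and Jain, Dahiya and Verma~\cite{Jain} three.

Kamalahasan, Paladugu and Khurana~\cite{KPK} studied the dependence on the number $p$ of phases, for a model in which no phase may be idle. They gave an exact algorithm with about $(mn/p)^{p-1}$ flow computations and proved NP-hardness when $p$ is part of the input. They also found that a threshold formulation of the problem performs well in a mixed integer solver, and suggested that it might be strengthened. Their work raises the question of what can be guaranteed in polynomial time when there are many phases.

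If idle phases are forbidden, nothing can be guaranteed unless P${}={}$NP (Remark~\ref{rem:nonidle}). We therefore consider the original model, in which they are allowed. With unit availabilities and requirements this is the perfect matching problem under categorization of Richey and Punnen~\cite{RicheyPunnen}. If, in addition, all usable links have time~1, it is the problem of finding a perfect matching with fewest colors, studied by Monnot~\cite{Monnot}. Ignoring the phases and solving one bottleneck problem gives the ratio $\min\{p,m+n-1\}$ (Remark~\ref{rem:baseline}). Friemel, Hoitz, Keldenich and Schmidt~\cite{Friemel} recently improved $p$ to $p/d$ for every constant $d$. We know of no earlier ratio $o(n)$ for general $n\times n$ assignment instances.

We obtain the ratio $O(\sqrt{n\log n})$ by randomized rounding. A linear program gives a weight to each group of links that share a phase and have similar times. We select groups at random, at $\rho$ times their weights, and then pay separately for every unit that still has to travel outside them. The difficulty is to bound the number of such units. A group can touch every node, so the selection may involve far fewer independent decisions than there are equations to satisfy. A variance calculation gives errors of relative size $\rho^{-1/2}$ at the nodes, and correcting a single unit of error may take an alternating path with $\Omega(n)$ new links. We prove that all errors together can nevertheless be corrected with a fraction $O(\rho^{-1}\log(m+n))$ of the total requirement. The paper contains the following results.
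\begin{enumerate}
\item \emph{Relaxation.} We strengthen the threshold formulation of~\cite{KPK} by bounding the total flow of a group at each node, in place of its flow on each link (Section~\ref{sec:relax}).
\item \emph{Approximation algorithm} (the main result). For any number of phases, a plan of expected duration at most $6\sqrt{Q\ln(m+n)}$ times the optimum is found in polynomial time, where $Q$ is the total requirement (Theorem~\ref{thm:main}). This gives the ratio $O(\sqrt{n\log n})$ for matchings and for directed paths (Corollary~\ref{cor:special}).
\item \emph{Sampling theorem.} For every partition of the links into groups, the expected number of units that must be shipped outside the selected groups is at most $2Q\ln(m+n)/\rho$ (Theorem~\ref{thm:sampling}).
\item \emph{Large requirements, capacities and costs.} All but a fraction $\varepsilon$ of the requirement can be shipped within $O(\varepsilon^{-1}\log(m+n))$ times the optimum, independently of $p$ and $Q$ (Theorem~\ref{thm:partial}). The main result extends to capacitated links and a cost budget (Theorem~\ref{thm:cap}).
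\item \emph{Tightness.} The rate $Q/\rho$ cannot be improved, even by choosing the groups optimally, and the relaxation has integrality gap at least $\sqrt Q$ (Proposition~\ref{prop:tight}).
\end{enumerate}

The earlier results nearest to ours are in~\cite{Friemel}. Besides the ratio $p/d$, that paper gives an approximation scheme whose running time is exponential in $p$. The reduction behind its Corollary~10 shows that the ratio $n^{1/(\log\log n)^{O(1)}}$ is NP-hard to achieve for assignment instances, so a polylogarithmic ratio cannot be expected. Hassin, Monnot and Segev~\cite{HMS} obtained the ratio $O(\sqrt n)$ for paths with fewest colors in undirected graphs.

Several ingredients of our proof are borrowed. Randomized rounding is due to Raghavan and Thompson~\cite{RT}, and rounding along a martingale is familiar from discrepancy theory~\cite{Bansal}. Lemma~\ref{lem:energy} is an analogue, for groups of links, of the bound on the sum of effective resistances that underlies the sampling of single edges~\cite{SS}. Its proof controls gradients of the heat kernel by the growth of entropy, as in~\cite{BDKY}, and follows the scheme by which Gurel-Gurevich, Nachmias and Sachdeva~\cite{GNS} sharpened the localization theorem for electrical flows of~\cite{SRS}. What we add is the group form of that inequality and its conversion, through a logarithmic barrier and a branching diffusion, into a statement about non-negative flows with exact margins.

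The model is given in Section~\ref{sec:model}, the algorithm in Section~\ref{sec:algorithm} and its analysis in Section~\ref{sec:theory}. Section~\ref{sec:examples} presents two families of instances, Section~\ref{sec:discussion} discusses related models and limitations, and Section~\ref{sec:conclusions} summarizes.

\section{Problem formulation}\label{sec:model}

\subsection{Data and notation}

There are $m$ origins with positive integer availabilities $a_i$ and $n$ terminals with positive integer requirements $b_j$, where $\sum_ia_i=\sum_jb_j=Q$. Let $V$ be the set of all $\nu=m+n$ nodes. The \emph{margin} $c_v$ of a node is its availability or requirement, so that $\sum_{v\in V}c_v=2Q$.

A link $e=(i,j)$ has a rational time $t_e\ge0$, or the time $\infty$ if it cannot be used. Let $E$ be the set of usable links and $E_v$ the set of those at node $v$. The set $E$ is partitioned into phases $P_1,\dots,P_p$, and $p$ is part of the input. The instances of~\cite{KPK}, whose times are positive and finite, are a special case.

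A \emph{plan} is a vector $x\in\R^E$ with
\begin{equation}\label{eq:plan}
x\ge0,\qquad \sum_{e\in E_v}x_e=c_v\quad(v\in V).
\end{equation}
We assume that a plan exists, and we write $\supp x$ for the set of links with $x_e>0$. The plans supported in a given link set form a polytope with integer vertices, also in the presence of integer link capacities. A linear function is minimized over such a polytope by one minimum cost flow computation.

\subsection{The model}

For a vector $X\ge0$, let $T_k(X)$ be the largest time in $P_k\cap\supp X$, or $0$ if this set is empty. The \emph{duration} of $X$ is $T(X)=\sum_{k=1}^pT_k(X)$, and the problem is
\begin{equation}\label{eq:problem}
\OPT=\min\{T(X):\ X\text{ is an integer plan}\}.
\end{equation}
We fix an optimal plan $X^*$ and let $\tau^*$ be the largest time that it uses. Clearly $\tau^*\le\OPT$.

\begin{remark}[The linear ratio]\label{rem:baseline}
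A basic plan that minimizes the largest used time has at most $m+n-1$ positive links, each of time at most $\tau^*$. Its duration is therefore at most $\min\{p,m+n-1\}\cdot\OPT$.
\end{remark}

\begin{remark}[Non-idle phases]\label{rem:nonidle}
Let $\OPTNI$ be the optimal value when every phase must carry at least one unit. The reduction of~\cite[Theorem~5(b)]{KPK} produces instances with times 1 and 2 for which it is NP-complete to decide whether some non-idle plan uses only links of time~1. Replace the time 2 by a large number $M$. Then $\OPTNI=p$ for the yes-instances and $\OPTNI\ge M$ for the others. Hence, unless P${}={}$NP, the non-idle problem has no polynomial-time algorithm with a polynomially bounded ratio. A relaxed form is treated in Corollary~\ref{cor:nonidle}.
\end{remark}

\section{The sampling algorithm}\label{sec:algorithm}

\subsection{Groups and the relaxation}\label{sec:relax}

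\begin{definition}\label{def:groups}
Round every positive time up to an integer power of two, and leave zero times unchanged. A \emph{group} is a maximal set of links of $E$ with the same phase and the same rounded time. This rounded time is the \emph{price} $\kappa_g$ of the group $g$, and $\Grp$ is the set of all groups. For a link time $\tau$, the relaxation $\LP(\tau)$ minimizes $\sum_{g}\kappa_gy_g$ over the plans $x$ that vanish on all links of time greater than $\tau$ and the weights $y\ge0$ that satisfy
\begin{equation}\label{eq:node}
\sum_{e\in g\cap E_v}x_e\le c_v\,y_g\qquad(v\in V,\ g\in\Grp).
\end{equation}
\end{definition}

\begin{lemma}\label{lem:lp}
The optimal value of $\LP(\tau)$ is at most $4\,\OPT$ for every $\tau\ge\tau^*$.
\end{lemma}

\begin{proof}
Take $x=X^*$, with $y_g=1$ for the groups that meet $\supp X^*$ and $y_g=0$ for the others. Then~\eqref{eq:node} follows from~\eqref{eq:plan}. In phase $k$, the positive prices of the used groups are distinct powers of two, none larger than $2T_k(X^*)$. Their sum is at most $4T_k(X^*)$.
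\end{proof}

For a plan $x$ and a set $\Sel\subseteq\Grp$ of \emph{selected} groups, define the \emph{remainder}
\begin{equation}\label{eq:R}
R(\Sel)=\min\Big\{\sum_{g\notin\Sel}\ \sum_{e\in g}\xi_e:\ \xi\text{ is a plan},\ \supp\xi\subseteq\supp x\Big\}.
\end{equation}
This is a transportation problem with costs 0 and 1, so the minimum is attained by an integer plan. Enlarging $\Sel$ cannot increase $R(\Sel)$.

\subsection{The algorithm}

Algorithm~\ref{alg:main} tries every link time as the value of $\tau^*$. For each one it chooses the sampling rate $\rho$ that balances the price of the selected groups against the bound on the remainder proved below.

\begin{algorithm}[htbp]
\caption{Sampling algorithm for problem~\eqref{eq:problem}}\label{alg:main}
\begin{algorithmic}[1]
\Require Margins $a,b$, times $t$, phases $P_1,\dots,P_p$.
\Ensure An integer plan.
\For{each distinct finite link time $\tau$ for which $\LP(\tau)$ is feasible}
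  \State Compute an optimal solution $(x,y)$ of $\LP(\tau)$; let $z$ be its value.
  \If{$z=0$} \Return an integer plan supported in $\supp x$
  \EndIf
  \State $\rho\gets\sqrt{2Q\tau\ln\nu/z}$
  \State Put each group $g$ into $\Sel$ independently with probability $\min\{1,\rho y_g\}$.
  \State $X^\tau\gets$ an integer plan that attains the minimum in~\eqref{eq:R}
\EndFor
\State \Return a plan $X^\tau$ of smallest duration
\end{algorithmic}
\end{algorithm}

\section{Theoretical analysis}\label{sec:theory}

\subsection{Approximation ratio and complexity}

The analysis depends on the following theorem, in which times and phases play no role. It is proved in Sections~\ref{sec:energy}--\ref{sec:diffusion}.

\begin{theorem}[Sampling theorem]\label{thm:sampling}
Let $\Grp$ be any partition of $E$, let $x$ be a plan, and let $y\ge0$ satisfy~\eqref{eq:node}. Let $\rho>0$, and let $\Sel$ contain each $g\in\Grp$ independently with probability at least $1-e^{-\rho y_g}$. Then
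\[
\Ex\,R(\Sel)\le\frac{2Q\ln\nu}{\rho}.
\]
\end{theorem}

\begin{theorem}[Guarantee of Algorithm~\ref{alg:main}]\label{thm:main}
Algorithm~\ref{alg:main} can be implemented in time polynomial in the length of the input. It always returns an integer plan $X$, and
\[
\Ex\,T(X)\ \le\ 6\sqrt{Q\ln\nu\cdot\tau^*\cdot\OPT}\ \le\ 6\sqrt{Q\ln\nu}\cdot\OPT .
\]
\end{theorem}

\begin{proof}
Suppose that $z=0$ in some iteration. By~\eqref{eq:node}, every group that meets $\supp x$ has $y_g>0$ and hence price zero. The returned plan then has duration zero.

Otherwise consider the iteration with $\tau=\tau^*$. In each phase used by $X^\tau$, choose a positive link that attains the phase time. If this link lies in a selected group, its time is at most the price of that group, and different phases give different groups. If it does not, its time is at most $\tau$ and it carries at least one of the $R(\Sel)$ units outside the selected groups. Therefore
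\begin{equation}\label{eq:charge}
T(X^\tau)\le\sum_{g\in\Sel}\kappa_g+\tau\,R(\Sel).
\end{equation}
Since $1-e^{-\rho y_g}\le\min\{1,\rho y_g\}\le\rho y_g$, Theorem~\ref{thm:sampling} and Lemma~\ref{lem:lp} give
\[
\Ex\,T(X^\tau)\le\rho z+\frac{2Q\tau\ln\nu}{\rho}=2\sqrt{2Q\tau z\ln\nu}\le\sqrt{32\,Q\ln\nu\cdot\tau^*\cdot\OPT}.
\]

The algorithm solves at most $mn$ linear programs, each with $O(mn)$ variables and non-trivial constraints, and as many transportation problems. In an implementation the probabilities are rounded up to dyadic rationals with relative error at most 1\%. This does not increase the expected remainder, and $1.01\sqrt{32}<6$.
\end{proof}

\begin{corollary}\label{cor:special}
Let the edges or arcs of a graph on $n$ vertices have non-negative times and be partitioned into any number of classes. The sum over the classes of the largest used time can be approximated in randomized polynomial time within $O(\sqrt{n\log n})$
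\begin{itemize}
\item[(a)] over the perfect matchings of a bipartite graph;
\item[(b)] over the paths between two given vertices of a directed graph.
\end{itemize}
If all times equal~1, the solution uses $O(\sqrt{\OPT\cdot n\log n})$ classes in expectation.
\end{corollary}

\begin{proof}
Part~(a) is Theorem~\ref{thm:main} with unit margins. For~(b), let the path run from $v_0$ to $v_1$. Create an origin for every vertex other than $v_1$ and a terminal for every vertex other than $v_0$, all with margin~1. An arc $(u,v)$ with $u\ne v_1$ and $v\ne v_0$ becomes the link $(u,v)$. Each vertex $v\notin\{v_0,v_1\}$ receives a link $(v,v)$ of time zero, in an arbitrary phase. Every integer plan contains a path from $v_0$ to $v_1$, and every simple path extends to a plan by links $(v,v)$. The last statement follows from $\tau^*\le1$.
\end{proof}

\subsection{An energy inequality for groups of links}\label{sec:energy}

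Let $A\subseteq E$, and give each link of $A$ a conductance $\gamma_e>0$. For $f\in\R^A$ put $\|f\|^2=\sum_{e\in A}f_e^2/\gamma_e$, and let $f^g$ be the vector that agrees with $f$ on $g$ and vanishes elsewhere. Let $U$ be the space of \emph{circulations}, that is, of vectors in $\R^A$ whose sum at every node is zero. Then $\min_{q\in U}\|f^g-q\|^2$ is the energy of the electrical flow that has the same node sums as $f^g$.

\begin{lemma}\label{lem:energy}
Let $f\in\R^A$ and positive numbers $s_g$ satisfy
\begin{equation}\label{eq:local}
\sum_{e\in A\cap g\cap E_v}\frac{f_e^2}{\gamma_e}\le c_v\,s_g\qquad(v\in V,\ g\in\Grp).
\end{equation}
Then
\[
\sum_{g\in\Grp}\frac1{s_g}\,\min_{q\in U}\|f^g-q\|^2\ \le\ 2Q\ln\nu .
\]
\end{lemma}

The right-hand side depends neither on the conductances nor on the number of groups.

\begin{proof}
\emph{The heat kernel.} Let $B$ be the $V\times A$ matrix whose column for $(i,j)$ has the entry $1$ at origin $i$ and $-1$ at terminal $j$, so that $U=\ker B$. Put $\Gamma=\operatorname{diag}(\gamma_e)$, $L=B\Gamma B^{\top}$ and $C=\operatorname{diag}(c_v)$. For $\theta\ge0$ define
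\[
K_\theta=e^{-\theta C^{-1}L}C^{-1}=C^{-1/2}e^{-\theta C^{-1/2}LC^{-1/2}}C^{-1/2}.
\]
This matrix is symmetric, and $K_{2\theta}=K_\theta CK_\theta$. Its column $h=h^v_\theta$ for the node $v$ satisfies
\begin{equation}\label{eq:heat}
C\,\frac{dh}{d\theta}=-Lh,\qquad \sum_{u\in V}c_uh_u=1 .
\end{equation}
The matrix $-C^{-1}L$ generates a Markov chain that moves along the links of $A$. Hence, for $\theta>0$, the vector $h^v_\theta$ is positive on the connected component of $v$ and zero elsewhere. Sums that involve $h^v_\theta$ are taken over this component.

\emph{The energy as an integral.} Let $\beta^g=Bf^g$. Since $B$ and $L$ have the same range, $\beta^g=L\phi$ for some $\phi$. Then $f^g-\Gamma B^{\top}\phi\in U$, and so
\[
\min_{q\in U}\|f^g-q\|^2\le\|\Gamma B^{\top}\phi\|^2=\phi^{\top}L\phi .
\]
Moreover $K_\theta\beta^g=-\frac{d}{d\theta}e^{-\theta C^{-1}L}\phi$. As $\theta\to\infty$, the vector $e^{-\theta C^{-1}L}\phi$ tends to an element of $\ker L$, which is orthogonal to $\beta^g$. Therefore $\int_0^\infty(\beta^g)^{\top}K_\theta\beta^g\,d\theta=\phi^{\top}L\phi$. Substituting $2\theta$ for $\theta$ and using $K_{2\theta}=K_\theta CK_\theta$, we obtain
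\begin{equation}\label{eq:integral}
\min_{q\in U}\|f^g-q\|^2\le2\sum_{v\in V}c_v\int_0^\infty\big((h^v_\theta)^{\top}\beta^g\big)^2\,d\theta .
\end{equation}

\emph{One group.} Fix $v$ and $\theta>0$, and write $h=h^v_\theta$. For a link $e=(i,j)$ let
\[
I_e=\gamma_e\,(h_i-h_j)(\ln h_i-\ln h_j)\ \ge\ 0 .
\]
The logarithmic mean of two positive numbers is at most their arithmetic mean, so $(h_i-h_j)^2\le\frac{h_i+h_j}{2\gamma_e}\,I_e$. By the Cauchy--Schwarz inequality,
\[
(h^{\top}\beta^g)^2=\Big(\sum_{e=(i,j)\in A\cap g}f_e\,(h_i-h_j)\Big)^2
\le\Big(\sum_{e=(i,j)\in A\cap g}\frac{f_e^2}{\gamma_e}\cdot\frac{h_i+h_j}{2}\Big)\sum_{e\in A\cap g}I_e .
\]
By~\eqref{eq:local} and~\eqref{eq:heat}, the first factor on the right is at most $\frac12s_g\sum_uc_uh_u=\frac12s_g$. The groups are disjoint, so
\begin{equation}\label{eq:sumg}
\sum_{g\in\Grp}\frac{(h^{\top}\beta^g)^2}{s_g}\le\frac12\sum_{e\in A}I_e .
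\end{equation}

\emph{Entropy.} Let $H(\theta)=-\sum_uc_uh_u\ln h_u$, with $0\ln0=0$. This function is continuous on $[0,\infty)$, and for $\theta>0$ equation~\eqref{eq:heat} gives $H'(\theta)=(\ln h)^{\top}Lh=\sum_eI_e$. We have $H(0)=\ln c_v$. Jensen's inequality with the probabilities $c_uh_u$ gives $H(\theta)\le\ln(2Q)$. Hence $\int_0^\infty\sum_eI_e\,d\theta\le\ln(2Q/c_v)$. Together with~\eqref{eq:integral} and~\eqref{eq:sumg}, this yields
\[
\sum_{g\in\Grp}\frac1{s_g}\,\min_{q\in U}\|f^g-q\|^2\le\sum_{v\in V}c_v\ln\frac{2Q}{c_v}\le2Q\ln\nu ,
\]
because the distribution $(c_v/2Q)_{v\in V}$ has entropy at most $\ln\nu$.
\end{proof}

\subsection{A barrier function}\label{sec:barrier}

An electrical correction restores the margins, but it can make the flow on a link negative. We therefore apply Lemma~\ref{lem:energy} only to infinitesimal changes of the weights, with conductances supplied by a barrier.

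Fix $x$ and $y$ as in Theorem~\ref{thm:sampling}, and let $A=\supp x$. Replace every group by its intersection with $A$ and discard the empty ones. This does not change $R$, and now $y_g>0$ for all $g$. For $s\in(0,\infty)^{\Grp}$ define the \emph{nominal flows}
\[
w_e(s)=x_e\,\frac{s_g}{y_g}\qquad(e\in g).
\]
They need not have the right margins, but~\eqref{eq:node} gives
\begin{equation}\label{eq:nominal}
\sum_{e\in g\cap E_v}w_e(s)\le c_v\,s_g\qquad(v\in V,\ g\in\Grp).
\end{equation}
For $\xi,w>0$ let $\psi(\xi,w)=\xi-w+w\ln(w/\xi)$. This function is non-negative and vanishes when $\xi=w$. Its second derivative in the direction $(\dot\xi,\dot w)$ is
\begin{equation}\label{eq:hess}
w\Big(\frac{\dot\xi}{\xi}-\frac{\dot w}{w}\Big)^2,
\end{equation}
so it is convex. Let $\mathcal X$ be the set of plans whose support is exactly $A$, and put
\begin{equation}\label{eq:Phi}
\Phi(s)=\min_{\xi\in\mathcal X}\ \sum_{e\in A}\psi\big(\xi_e,w_e(s)\big).
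\end{equation}

\begin{lemma}\label{lem:barrier}
The function $\Phi$ is non-negative, convex and twice continuously differentiable on $(0,\infty)^{\Grp}$, and $\Phi(y)=0$. Moreover:
\begin{itemize}
\item[(a)] for every $s\in(0,\infty)^{\Grp}$,
\[
\sum_{g\in\Grp}s_g\,\frac{\partial^2\Phi}{\partial s_g^2}(s)\le2Q\ln\nu\,;
\]
\item[(b)] for every $s\in[0,\infty)^{\Grp}$,
\[
\liminf_{\delta\downarrow0}\Phi(s+\delta\ind)\ge R(\{g:s_g>0\}).
\]
\end{itemize}
\end{lemma}

\begin{proof}
The set $\mathcal X$ contains $x$ and is bounded, convex and open in its affine hull. The objective in~\eqref{eq:Phi} is smooth, has a positive definite Hessian in $\xi$, and tends to infinity when some $\xi_e$ tends to zero. The minimum is therefore attained at a unique point, which depends smoothly on $s$ by the implicit function theorem. The objective is jointly convex in $(\xi,s)$, so $\Phi$ is convex. Since $w(y)=x$, we have $\Phi(y)=0$.

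(a) Fix $s$, let $\xi$ be the minimizer, and write $w=w(s)$. Choose the conductances $\gamma_e=\xi_e^2/w_e$ and the vector $f=\xi$. Fix a group $g$, with indicator function $\ind_g$, and a circulation $q\in U$. For small $|\eta|$ the vector $\xi+\eta q$ lies in $\mathcal X$. Thus the function
\[
\eta\mapsto\sum_{e\in A}\psi\big(\xi_e+\eta q_e,\ w_e+\eta w_e\ind_g(e)\big)
\]
is an upper bound for the value of $\Phi$ at the point obtained from $s$ by multiplying $s_g$ by $1+\eta$, with equality at $\eta=0$. Comparing second derivatives at $\eta=0$ and using~\eqref{eq:hess},
\begin{equation}\label{eq:second}
s_g^2\,\frac{\partial^2\Phi}{\partial s_g^2}(s)\le\sum_{e\in A}w_e\Big(\frac{q_e}{\xi_e}-\ind_g(e)\Big)^2=\|f^g-q\|^2 .
\end{equation}
Now $f_e^2/\gamma_e=w_e$, so condition~\eqref{eq:local} is exactly~\eqref{eq:nominal}, however far $\xi$ may be from $w$. Minimize~\eqref{eq:second} over $q$, divide by $s_g$, sum over $g$ and apply Lemma~\ref{lem:energy}.

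(b) For $0<\alpha<1$ and $\xi,w>0$,
\[
\psi(\xi,w)=\psi(\alpha\xi,w)+(1-\alpha)\xi+w\ln\alpha\ \ge\ (1-\alpha)\xi+w\ln\alpha .
\]
Use this on the links of the groups with $s_g=0$, where $w_e(s+\delta\ind)=\delta x_e/y_g$, and use $\psi\ge0$ on the other links. This gives
\[
\Phi(s+\delta\ind)\ge(1-\alpha)\,R(\{g:s_g>0\})+\delta\ln\alpha\sum_{g\in\Grp}\sum_{e\in g}\frac{x_e}{y_g}.
\]
Let first $\delta$ and then $\alpha$ tend to zero.
\end{proof}

\subsection{Proof of the sampling theorem}\label{sec:diffusion}

The operator in Lemma~\ref{lem:barrier}(a) is the generator of independent copies of Feller's branching diffusion. We use the following standard facts~\cite[Chapter~XI, \S1]{RevuzYor}. For a Brownian motion $W$ and $y_0\ge0$, the equation
\begin{equation}\label{eq:feller}
dY=\sqrt{2Y}\,dW,\qquad Y(0)=y_0,
\end{equation}
has a unique non-negative continuous solution on $[0,\infty)$, and
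\begin{equation}\label{eq:extinct}
\Pr[Y(\theta)=0]=e^{-y_0/\theta}\qquad(\theta>0).
\end{equation}
In the terminology of~\cite{RevuzYor}, $2Y$ is the squared Bessel process of dimension zero. The process appears only in the proof; the algorithm does not simulate it.

\begin{proof}[Proof of Theorem~\ref{thm:sampling}]
Since $R$ is non-increasing, we may assume that $g$ is selected with probability exactly $1-e^{-\rho y_g}$. Let $Y=(Y_g)_{g\in\Grp}$ consist of independent solutions of~\eqref{eq:feller} with $Y_g(0)=y_g$. By~\eqref{eq:extinct}, the set $\{g:Y_g(1/\rho)>0\}$ has the same distribution as $\Sel$.

For $\delta>0$, the function $\Phi_\delta(s)=\Phi(s+\delta\ind)$ is twice continuously differentiable on a neighborhood of $[0,\infty)^{\Grp}$. By convexity and Lemma~\ref{lem:barrier}(a), for all $s\ge0$,
\[
\sum_gs_g\,\frac{\partial^2\Phi_\delta}{\partial s_g^2}(s)\le\sum_g(s_g+\delta)\,\frac{\partial^2\Phi}{\partial s_g^2}(s+\delta\ind)\le2Q\ln\nu .
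\]
For $N>\max_gy_g$, let $\sigma_N$ be the minimum of $1/\rho$ and the first time at which a coordinate of $Y$ reaches $N$. Up to time $\sigma_N$ the process stays in a compact set, so the stochastic integral in It\^o's formula for $\Phi_\delta(Y)$ has mean zero. Consequently
\[
\Ex\,\Phi_\delta\big(Y(\sigma_N)\big)=\Phi_\delta(y)+\Ex\int_0^{\sigma_N}\sum_gY_g\,\frac{\partial^2\Phi_\delta}{\partial s_g^2}(Y)\,d\theta\le\Phi_\delta(y)+\frac{2Q\ln\nu}{\rho}.
\]
Almost surely $\sigma_N=1/\rho$ for all large $N$. As $\Phi_\delta\ge0$, Fatou's lemma gives the same bound for $\Ex\,\Phi_\delta(Y(1/\rho))$.

Finally let $\delta$ tend to zero along a sequence. Then $\Phi_\delta(y)\to\Phi(y)=0$. Lemma~\ref{lem:barrier}(b) and a second application of Fatou's lemma yield
\[
\Ex\,R(\Sel)\le\Ex\,\liminf_{\delta\downarrow0}\Phi_\delta\big(Y(1/\rho)\big)\le\frac{2Q\ln\nu}{\rho}.\qedhere
\]
\end{proof}

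\subsection{Large requirements}

The dependence on $Q$ in Theorem~\ref{thm:main} comes only from paying for the remainder unit by unit. It disappears if a small part of the requirement may be left unshipped. A \emph{partial plan} is a non-negative integer vector on $E$ whose sum at each node $v$ is at most $c_v$.

\begin{theorem}\label{thm:partial}
For every $\varepsilon\in(0,1)$, a partial plan that ships at least $(1-\varepsilon)Q$ units and has duration at most $72\,\varepsilon^{-1}\ln\nu\cdot\OPT$ can be found in expected polynomial time.
\end{theorem}

\begin{proof}
Solve $\LP(\tau)$ for the largest finite time $\tau$. Its value $z$ is at most $4\,\OPT$, and if $z=0$ we obtain a plan of duration zero as before. Otherwise select groups as in Algorithm~\ref{alg:main}, with a rational $\rho$ between $5\varepsilon^{-1}\ln\nu$ and $6\varepsilon^{-1}\ln\nu$. The expected price of $\Sel$ is at most $\rho z$, and $\Ex\,R(\Sel)\le2\varepsilon Q/5$. By Markov's inequality, with probability at least $1-\frac13-\frac25>\frac14$ the price is at most $3\rho z$ and $R(\Sel)\le\varepsilon Q$. Repeat until both conditions hold. Then take an integer plan that attains~\eqref{eq:R} and delete its flow outside the selected groups.
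\end{proof}

\begin{corollary}\label{cor:nonidle}
Suppose that every margin is at least $p$ and that a non-idle plan exists. In expected polynomial time one can find a partial plan that uses every phase, ships at least $(1-\varepsilon)Q-p$ units and has duration at most $(1+72\,\varepsilon^{-1}\ln\nu)\,\OPTNI$.
\end{corollary}

\begin{proof}
To the partial plan of Theorem~\ref{thm:partial} add one unit on a fastest link of each phase. The new units alone exceed no margin, so all margins are respected again after deleting at most $2p$ old units. The times of the $p$ chosen links sum to at most $\OPTNI$, and $\OPT\le\OPTNI$.
\end{proof}

\subsection{Capacities and costs}

Link capacities and a second, cost objective are both proposed as extensions in~\cite[Section~7.3]{KPK}. Let each link have an integer capacity $u_e$ and a rational unit cost $d_e\ge0$, and let $D>0$ be a budget. Let $\OPT'$ be the least duration of an integer plan $X\le u$ with $d^{\top}X\le D$, and assume that such a plan exists.

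\begin{theorem}\label{thm:cap}
For every $\varepsilon\in(0,1]$, a randomized polynomial-time algorithm returns an integer plan $X\le u$ with $d^{\top}X\le(1+\varepsilon)D$ and
\[
\Ex\,T(X)=O\Big(\sqrt{Q\ln\nu/\varepsilon}\Big)\cdot\OPT'.
\]
\end{theorem}

\begin{proof}
Add to $\LP(\tau)$ the constraints $x_e\le u_e$, $x_e\le u_ey_g$ for $e\in g$, and $d^{\top}x\le D$. Lemma~\ref{lem:lp} remains valid with $\OPT'$ and the corresponding $\tau^*$. If the value $z$ is zero, return a cheapest integer plan $X\le u$ supported in $\supp x$. Otherwise let $R'(\Sel)$ be the minimum in~\eqref{eq:R} over the real plans that also satisfy $\xi\le u$ and $d^{\top}\xi=d^{\top}x$. We claim that
\begin{equation}\label{eq:capclaim}
\Ex\,R'(\Sel)\le Q\,(2\ln\nu+2)/\rho .
\end{equation}

\emph{The modified barrier.} Restrict $\mathcal X$ by the cost equation, and add the penalty $M\sum_e\max\{0,\xi_e-u_e\}^3$ to the objective in~\eqref{eq:Phi}. Then $\Phi$ is still non-negative and convex, with $\Phi(y)=0$. The minimizer is continuously differentiable in $s$. The gradient of $\Phi$ is the partial gradient of the objective at the minimizer, so $\Phi$ is still twice continuously differentiable.

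At the minimizer $\xi$, let $A_1=\{e\in A:\xi_e>u_e\}$. Use in~\eqref{eq:second} only circulations $q$ that vanish on $A_1$ and satisfy $d^{\top}q=0$. For these the penalty has second derivative zero at $\eta=0$, so~\eqref{eq:second} still holds. After division by $s_g$ and summation over $g$, the links of $A_1$ contribute
\[
\sum_g\sum_{e\in g\cap A_1}\frac{w_e}{s_g}=\sum_g\sum_{e\in g\cap A_1}\frac{x_e}{y_g}\le\sum_{e\in A_1}u_e\le\sum_{e\in A_1}\xi_e\le Q .
\]
From now on restrict $f$, $U$ and the norm to $A\setminus A_1$. Without the condition $d^{\top}q=0$, these links would contribute at most $2Q\ln\nu$, by Lemma~\ref{lem:energy}. The condition is either vacuous or says that $q$ is orthogonal to a unit vector $r\in U$, in the inner product of the norm. In the latter case it increases $\min_q\|f^g-q\|^2$ by
\[
\langle f^g,r\rangle^2\le\|f^g\|^2\,\|r^g\|^2\le Q\,s_g\,\|r^g\|^2 ,
\]
where the last step sums~\eqref{eq:nominal} over the origins. Since $\sum_g\|r^g\|^2=1$, the total additional contribution is at most $Q$.

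Thus Lemma~\ref{lem:barrier}(a) holds with the bound $Q(2\ln\nu+2)$. Let $R_M(\Sel)$ be the least value of the unselected quantity plus the penalty, over the plans supported in $A$ that satisfy the cost equation. Lemma~\ref{lem:barrier}(b) holds for $R_M$ with the same proof, so Section~\ref{sec:diffusion} gives~\eqref{eq:capclaim} for $R_M$. By compactness, $R_M(\Sel)$ increases to $R'(\Sel)$ as $M\to\infty$. This proves~\eqref{eq:capclaim}.

\emph{An integer plan.} Compute $R'=R'(\Sel)$ by linear programming, and let $\ell(X)$ be the quantity that $X$ ships outside the selected groups. If $R'>0$, minimize $d^{\top}X/D+\varepsilon\,\ell(X)/R'$ over the integer plans $X\le u$ supported in $\supp x$. By integrality the minimum is at most $1+\varepsilon$. Hence $d^{\top}X\le(1+\varepsilon)D$ and $\ell(X)\le2R'/\varepsilon$. If $R'=0$, a cheapest such plan with $\ell(X)=0$ satisfies the same bounds. As in~\eqref{eq:charge}, for $\tau=\tau^*$,
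\[
\Ex\,T(X)\le\rho z+\frac{2\tau Q(2\ln\nu+2)}{\varepsilon\rho}.
\]
Choosing $\rho$ within a constant factor of $\sqrt{Q\ln\nu/\varepsilon}$ completes the proof.
\end{proof}

\section{Illustrative instances}\label{sec:examples}

\subsection{Link constraints do not suffice}

The formulations in~\cite[Section~6.8]{KPK} tie each link separately to a binary variable. In our notation this replaces~\eqref{eq:node} by $x_{ij}\le\min\{a_i,b_j\}\,y_g$ for $(i,j)\in g$. Take $m=n=p$, with all margins and times equal to~1, and let phase $j$ consist of the links into terminal $j$. Every plan has duration $n$. The link constraints admit $x_{ij}=y_g=1/n$, with value~1, so their integrality gap is linear. In contrast, \eqref{eq:node} at terminal $j$ forces the weight of phase $j$ to be at least~1, and $\LP(1)$ has value $n$.

\subsection{Instances on which the bounds are tight}

\begin{proposition}\label{prop:tight}
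For all integers $p\ge2$ and $\lambda\ge1$ there is an instance with $p$ phases, unit margins, times in $\{0,1,\infty\}$ and $Q\le\lambda p^2$ such that:
\begin{itemize}
\item[(a)] $\LP(1)$ has value at most~1, whereas $\OPT=p$;
\item[(b)] every set $\Sel$ of groups of total price at most $\rho=p/2$ has $R(\Sel)\ge Q/(4\rho)$.
\end{itemize}
For $\lambda=1$, the integrality gap is at least $\sqrt Q$.
\end{proposition}

\begin{proof}
Join two vertices by $p$ internally disjoint directed paths, each with $\lambda p$ arcs of time~1. Put arc $l$ of path $k$ into phase $k+l$ modulo $p$, and apply the construction in the proof of Corollary~\ref{cor:special}. Then $Q=1+p(\lambda p-1)\le\lambda p^2$. There are exactly $p$ integer plans, one for each path. Each ships $\lambda$ units on links of time~1 in every phase, so $\OPT=p$.

Let $x$ be the average of these plans. At any origin or terminal there is at most one link of time~1 from each phase, and it carries $1/p$. Hence~\eqref{eq:node} holds with $y_g=1/p$ for the $p$ groups of price~1 and $y_g=1$ for the groups of price zero. This proves~(a).

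In~(b), at least $p/2$ groups of price~1 are not selected. Every plan ships at least $\lambda p/2\ge Q/(2p)=Q/(4\rho)$ units on them.
\end{proof}

With Theorem~\ref{thm:main}, this shows that the worst-case gap of $\max\{\tau^*,\LP(\tau^*)\}$ as a lower bound for $n\times n$ assignment instances lies between $\Omega(\sqrt n)$ and $O(\sqrt{n\log n})$.

\section{Discussion}\label{sec:discussion}

\subsection{Relation to the exact methods}

The algorithms of~\cite{Jain,KPK} search through combinations of phase times, which explains why the exponent in~\cite{KPK} grows with $p$. Algorithm~\ref{alg:main} decides all groups at once and independently, and leaves their interaction to one transportation problem. The two approaches suit opposite ranges of $p$.

The node constraints can also be used in exact computation, without rounding the times. In the threshold formulation of~\cite{KPK}, the flow at $v$ on the Phase-$k$ links at or above a given time level is at most $c_v$ times the binary variable of that level. These inequalities are valid whether or not idle phases are allowed.

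\subsection{Limitations and extensions}

Theorem~\ref{thm:main} improves on the ratio $m+n-1$ when $Q=o(\nu^2/\log\nu)$, for example when the margins are bounded. We have not obtained a sublinear ratio for complete plans with arbitrary margins; in that range only Theorem~\ref{thm:partial} is informative. The improvement is asymptotic, and no computational experiments were carried out.

Proposition~\ref{prop:tight} limits our relaxation and does not exclude better algorithms. A gap remains between $\sqrt{n\log n}$ and the hardness result of~\cite{Friemel}. We have not derandomized the algorithm. Finally, the disjointness of the groups is used in~\eqref{eq:sumg}, so the result does not cover the more general matching model of~\cite{Friemel}, in which one edge may contribute to many bottlenecks.

\section{Conclusions}\label{sec:conclusions}

The multi-phase time minimization transportation problem can be approximated within $6\sqrt{Q\ln(m+n)}$ in randomized polynomial time, however many phases it has. For assignment problems under categorization this lowers the guarantee from order $n$ to order $\sqrt{n\log n}$. The reason is that a random selection of whole groups of links supports all but a fraction $O(\rho^{-1}\log(m+n))$ of a plan with exact margins. Up to logarithmic factors, neither this rate nor the resulting square root can be improved for the relaxation used.

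\begin{thebibliography}{99}

\bibitem{Hammer} P.L. Hammer, Time-minimizing transportation problems, Naval Res. Logist. Quart. 16 (1969) 345--357.

\bibitem{GarfinkelRao} R.S. Garfinkel, M.R. Rao, The bottleneck transportation problem, Naval Res. Logist. Quart. 18 (1971) 465--472.

\bibitem{SoniaPuri} Sonia, M.C. Puri, Two level hierarchical time minimizing transportation problem, TOP 12 (2004) 301--330.

\bibitem{Jain} E. Jain, K. Dahiya, V. Verma, Three-phase time minimization transportation problem, Eng. Optim. 53 (2021) 461--473.

\bibitem{KPK} S. Kamalahasan, R. Paladugu, A. Khurana, Three-phase time minimization transportation problem with non-idle phases: a polynomial two-witness algorithm, arXiv preprint, November 2026.

\bibitem{RicheyPunnen} M.B. Richey, A.P. Punnen, Minimum perfect bipartite matchings and spanning trees under categorization, Discrete Appl. Math. 39 (1992) 147--153.

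\bibitem{Monnot} J. Monnot, The labeled perfect matching in bipartite graphs, Inform. Process. Lett. 96 (2005) 81--88.

\bibitem{Friemel} J. Friemel, T. Hoitz, P. Keldenich, A. Schmidt, Matching with multiple bottlenecks: parameterized complexity and approximation, arXiv:2610.06111 (2026).

\bibitem{HMS} R. Hassin, J. Monnot, D. Segev, Approximation algorithms and hardness results for labeled connectivity problems, J. Comb. Optim. 14 (2007) 437--453.

\bibitem{RT} P. Raghavan, C.D. Thompson, Randomized rounding: a technique for provably good algorithms and algorithmic proofs, Combinatorica 7 (1987) 365--374.

\bibitem{Bansal} N. Bansal, Constructive algorithms for discrepancy minimization, in: Proc. 51st IEEE Symposium on Foundations of Computer Science, 2010, pp. 3--10.

\bibitem{SS} D.A. Spielman, N. Srivastava, Graph sparsification by effective resistances, SIAM J. Comput. 40 (2011) 1913--1926.

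\bibitem{BDKY} I. Benjamini, H. Duminil-Copin, G. Kozma, A. Yadin, Disorder, entropy and harmonic functions, Ann. Probab. 43 (2015) 2332--2373.

\bibitem{GNS} O. Gurel-Gurevich, A. Nachmias, S. Sachdeva, A tight bound on localization of electrical flows, preprint (2026).

\bibitem{SRS} A. Schild, S. Rao, N. Srivastava, Localization of electrical flows, in: Proc. 29th ACM--SIAM Symposium on Discrete Algorithms, 2018, pp. 1577--1584.

\bibitem{RevuzYor} D. Revuz, M. Yor, Continuous Martingales and Brownian Motion, third ed., Springer, Berlin, 1999.

\end{thebibliography}

\end{document}
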